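\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark*}{Remark}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Cp}{\mathbb{C}_+}

\begin{document}

\title{On the price of invertibility in $L^2$ approximation by ARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor $\sqrt{\log n}$ in the exponent, the order that an Autoregressive Moving Average (ARMA) model needs if it is to share the innovations of the process it approximates. Errors are measured in the $L^2$ norm given by the Wold decomposition. There are processes whose best rational approximation of order $n$ cannot be matched within a factor $K$ by any invertible ARMA model of order below $\exp(c\sqrt{n/\log K})$. Conversely, for each $K>2$, order $\exp(C_K\sqrt{n\log n})$ suffices for every purely linearly non-deterministic process, with no further assumption on its spectral density.
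\end{abstract}

\section{Introduction}

This paper tests the usual argument for the parsimony of ARMA models. The argument, due to Box and Jenkins \cite{BJ}, is that a stationary process is a linear filter of its innovations, so that a good rational approximation of the filter should give a good ARMA model of low order.

Ganesh, Bose and Rajagopalan \cite{GBR} ask whether this argument can be defended. They place the model in the Hilbert space of the past of the true process, and measure its error by the $\ell^2$ distance between Wold coefficients. For this they need the model and the process to have the same innovations, and they single this out as a substantial assumption. They show that the innovations of a time invariant model in that space are a causal filter of the true ones. They then absorb this filter by a further rational approximation, whose order is not estimated.

We find out how much the assumption costs. An ARMA model driven by the true innovations has them as its own innovations only if its moving average polynomial has no zeros in the open unit disc. The true transfer function has no such zeros, so one might expect the constraint to be harmless. It is not.

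Let $N(n,K)$ be the least order at which, for every purely linearly non-deterministic process, invertible models come within a factor $K$ of the best rational approximation of order $n$. We prove that for each fixed $K>2$ and all large $n$,
\begin{equation}\label{eq:main}
\exp\big(c_K\sqrt n\big)\le N(n,K)\le \exp\big(C_K\sqrt{n\log n}\big).
\end{equation}

The lower bound (Theorem \ref{thm:lower}) says that the Box-Jenkins argument fails for invertible models in this norm, even if we allow any polynomial increase in both the order and the error. The upper bound (Theorem \ref{thm:upper}) says what survives: a good rational approximation always leads to a good invertible model, whose order is bounded independently of the process and of the size of the error. As an application, we show that the failure occurs at infinitely many orders for a single process, and indeed for a generic one (Theorem \ref{thm:generic}).

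\section{Literature Review}

Distances between ARMA models were proposed by Piccolo \cite{Piccolo} and Martin \cite{Martin}. The distance between a model and a general process that we use is that of \cite{GBR}. Without the invertibility constraint, minimizing it is the classical problem of rational approximation in $H^2$. Lower bounds for that problem appear in \cite{BCQ,BBC}, but they place no condition on the zeros of the approximant.

In model reduction, the minimum phase property is usually preserved by controlling a relative error or a phase error \cite{Green,GA}. A small $L^2$ error does not control the relative error where the spectral density is small. Closer to our lower bound is the observation of Smith and Sondergeld \cite{SS} that the order of a stable stabilizing controller cannot be bounded by the order of the plant. Theirs is a problem of exact interpolation by zero-free functions. Theorem \ref{thm:upper} shows that no such unboundedness occurs in our problem when $K>2$.

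Zero-free approximation in $H^2$ is studied in \cite{BIMS}, without bounds on the degree. Talwai et al.\ \cite{Talwai} approximate an atomic singular inner function $S$ by the invertible filters $(1-m^{-1}\log S)^{-m}$. We use this formula too, but only after replacing $\log S$ by a different function, which is the main step of our upper bound. We know of no earlier superpolynomial lower bound for $N(n,K)$, and no earlier proof that it is finite.

Two other ingredients have classical sources. Lemma \ref{lem:nearest} is an instance of S.~Ya.~Khavinson's description of extremal zero-free functions, surveyed in \cite{BK}, and we include a short proof. The identities \eqref{eq:poisson} are Poisson integral constraints of the kind familiar in feedback design \cite{FL}.

\section{Preliminaries}

Let $X_t$ be a nonzero, zero-mean, covariance stationary process with complex values, and let $L$ be the lag operator. We write $H^2$ for the Hardy space of the unit disc, and refer to \cite{Garnett} for inner and outer functions.

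\begin{theorem}
{\em Wold Decomposition} \cite{Rozanov}: If $X_t$ is purely linearly non-deterministic, then $X_t=h(L)\epsilon_t$, where $\epsilon_t$ is its normalized innovation sequence and $h\in H^2$ is outer. Every outer function in $H^2$ arises in this way.
\end{theorem}

Let $\mathcal R_n$ be the set of functions $p/q$, where $p$ and $q$ are polynomials of degree at most $n$ and $q$ has no zeros in the closed disc. Let $\mathcal I_n$ be the subset where $p$ has none either. Each $r\in\mathcal R_n$ defines an ARMA$(n,n)$ model $Y_t=r(L)\epsilon_t$, with $\|X_t-Y_t\|_2=\|h-r\|$. The innovations of $Y_t$ are $b(L)\epsilon_t$, where $b$ is the Blaschke factor of $r$. The model is invertible when $r\in\mathcal I_n$. We compare
\[
R_n(h)=\inf_{r\in\mathcal R_n}\|h-r\|,\qquad W_n(h)=\inf_{g\in\mathcal I_n}\|h-g\|.
\]
Thus $N(n,K)$ is the least $N$ with $W_N(h)\le KR_n(h)$ for all outer $h$. Both errors are continuous in $h$. Allowing $g$ to vanish on the circle does not change $W_n$, since we may pass to $g(tz)$ with $t\uparrow1$.

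Let $\mathcal Z$ consist of $0$ and the functions in $H^2$ without zeros in the open disc. By Hurwitz's theorem it is weakly closed. By dilation and truncation, the polynomials without zeros in the closed disc are dense in it. We call these invertible polynomials.

Most of our calculations take place in the upper half-plane $\Cp$, where the norm is that of $L^2(\mathbb R,dx)$. For $|\zeta|=1$ and $\mu>0$, the map
\begin{equation}\label{eq:U}
(Uf)(z)=\frac{i\sqrt{\mu/\pi}}{z+i\mu}\,f\Big(\zeta\,\frac{z-i\mu}{z+i\mu}\Big)
\end{equation}
is unitary from $H^2$ onto $H^2(\Cp)$, and preserves the absence of zeros. It takes $\mathcal R_n$ onto the rational functions in $H^2(\Cp)$ of degree at most $n+1$. It turns multiplication by
\begin{equation}\label{eq:atom}
\exp\Big(-\mu\,\frac{\zeta+z}{\zeta-z}\Big)
\end{equation}
into multiplication by the delay $e^{iz}$. For $u\in H^2(\Cp)$ we have $|u(z)|\le\|u\|/\sqrt{4\pi\im z}$.

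We write $P_t(x)=t/(\pi(x^2+t^2))$ for the Poisson kernel, and $f^\pm$ for positive and negative parts. When a finite set $\Xi\subset\mathbb R$ is under discussion, $d(z)$ is the distance from $z$ to $\Xi$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\section{A Lower Bound}

We construct a delay multiplied by a rational function with about $2k$ sharp peaks. An unconstrained model can copy each peak separately. A zero-free model must produce the phase lag of the delay by having a deep trough in its modulus. The peaks will exclude this trough from about $\sqrt k$ consecutive octaves, and a trough farther out will require a very high degree.

Let $\gamma>0$ be a small absolute constant, to be fixed in Lemma \ref{lem:hard}. Let $m\ge2$ and $k$ be integers, with $k$ large in terms of $\gamma$ only. Put $\beta=\gamma/\sqrt k$ and $A=k^{3/5}$, and let $\Xi$ consist of
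\[
\xi_0=0,\qquad \xi_{\pm j}=\pm A(1+\beta)^{j-1}\quad(1\le j\le k).
\]
The largest point is $Y=\xi_k\ge\exp(\gamma\sqrt k/2)$. Define
\begin{gather*}
\Phi(z)=\sum_{j=-k}^k\Big(\frac{i}{z-\xi_j}+\frac{i}{z-\xi_j+i}\Big),\\
F(z)=(1+i/z)^k,\qquad a=(F\Phi)^m,\qquad h=e^{imz}a.
\end{gather*}
Since $\re\Phi>0$ in $\Cp$, the function $h$ has no zeros there. It has real poles, which we will move off the axis at the end.

Consecutive points of $\Xi$ are at least $\gamma k^{1/10}$ apart. So all points other than the one nearest to $z$ contribute only $O(\gamma^{-1}k^{-1/10}\log k)=o(1)$ to $\Phi(z)$. Similarly, the function $\Psi(x)=\sum_j(1+|x-\xi_j|)^{-1}$ satisfies
\begin{equation}\label{eq:psi}
\Psi\le2,\qquad \|\Psi\|\le C\sqrt k.
\end{equation}
For the second bound, note that two terms whose centres are $t\ge2$ apart have inner product $O(t^{-1}\log t)$.

\begin{lemma}\label{lem:easy}
The sum $r$ of the principal parts of $h$ has degree at most $6km$. Moreover $h-r\in H^2(\Cp)$, and $\|h-r\|\le C_1^m\sqrt k$ for an absolute constant $C_1\ge1$.
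\end{lemma}
\begin{proof}
There are at most $m(5k+2)$ poles. The function $h-r$ is entire and is $O(1/|z|)$ in $\Cp$, so it lies in $H^2(\Cp)$.

Let $\Gamma_0$ be the circle $|z|=\sqrt k$, and for $j\ne0$ let $\Gamma_j$ be the circle $|z-\xi_j|=2$. These bound disjoint discs that contain all the poles. Since $|1+i/z|^2=1+(2\im z+1)/|z|^2$,
\[
\log|e^{iz}F(z)|\le\Big(\frac{k}{|z|^2}-1\Big)\im z+\frac{k}{2|z|^2}.
\]
Hence $|h|\le C^m$ on every circle, and $|h|\le C^m\Psi$ on the set $E$ of real points outside the discs. By the residue theorem, for almost every real $x$,
\[
(h-r)(x)=h(x)1_E(x)+\sum_j\frac1{2\pi i}\oint_{\Gamma_j}\frac{h(z)}{z-x}\,dz.
\]

If $\Gamma_j$ has radius $t$ and $y=|x-\xi_j|$, the $j$th integral is at most $C^m\log(2+t/|y-t|)$ for $y\le2t$, and at most $C^mt/y$ for $y>2t$. So the term $j=0$ has norm at most $C^mk^{1/4}$. For the other terms, the parts with $y\le4$ have disjoint supports and norms at most $C^m$, and the remaining parts sum to at most $C^m\Psi$. Now use \eqref{eq:psi}.
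\end{proof}

We next show that a zero-free function with a comparable error has a very large degree.

\begin{lemma}\label{lem:hard}
Let $g$ be rational with no zeros in $\Cp$. If $g-h\in H^2(\Cp)$ and $\|g-h\|\le(3C_1)^m\sqrt k$, then $\deg g\ge\exp(\gamma\sqrt k/4)$.
\end{lemma}
\begin{proof}
The rational function $\rho=g/a$ has no zeros or poles in $\Cp$. So $\log|\rho|$ is the Poisson integral of its boundary values, which we call $\ell$.

Since $g-h$ is square integrable, it has no real poles. Hence $e^{-imz}\rho=1+(g-h)/h$ is $1+O((z-\xi_j)^2)$ near $\xi_j$, and $1+O(z^4)$ near $0$. We evaluate the Poisson integral at $\xi_j+iy$, divide by $y$, and let $y\to0$. At the origin we also compare the terms of order $y^3$, using $(x^2+y^2)^{-1}=x^{-2}-y^2x^{-2}(x^2+y^2)^{-1}$. Dominated convergence gives
\begin{equation}\label{eq:poisson}
\int\frac{\ell(x)\,dx}{(x-\xi_j)^2}=-\pi m,\qquad\int\frac{\ell(x)\,dx}{x^4}=0.
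\end{equation}

Consider the test function
\[
T(x)=\frac1{x^2}-\frac{A^2}{x^4}-\sum_{j=-k}^k\frac{\beta^2}{(x-\xi_j)^2}.
\]
We have $T\le0$ for $|x|\le A$ because of the second term. We also have $T\le0$ for $A\le|x|\le Y$, where $d(x)\le\beta|x|$. If $3\gamma^2\le1/2$, then \eqref{eq:poisson} gives $\int T\ell\le-\pi m/2$. Therefore
\begin{equation}\label{eq:trough}
\int_{|x|>Y}\frac{\ell^-}{x^2}\ge\int T^+\ell^-\ge\frac{\pi m}2-\int T^-\ell^+.
\end{equation}

We now bound the last integral. On the real line $\re\Phi\ge1/(1+d^2)$, and $|\Phi|\ge1/d-2$. Thus $|\Phi|\ge1/(4d(1+d))$. Put $w=(3C_1)^{-m}|g-h|$ and $C_2=12C_1$. Then $\|w\|\le\sqrt k$ and
\begin{equation}\label{eq:lplus}
\ell^+\le\log\Big(1+w\,\big(C_2\,d(1+d)/|F|\big)^m\Big).
\end{equation}

Fix $j$ and let $y=|x-\xi_j|\ge d(x)$. Note that $|F|\ge1$. Where $C_2y(1+y)\le1$, we get $\ell^+\le Cwy^2$ because $m\ge2$. Elsewhere $\ell^+\le w+m\log(C_2y(1+y))$. Dividing by $y^2$, integrating and summing over $j$,
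\begin{equation}\label{eq:peaks}
\sum_j\int\frac{\ell^+\,dx}{(x-\xi_j)^2}\le Ckm+C\int w\Psi\le Ckm.
\end{equation}

Next let $b=k^{9/20}$. For $|x|\le b$,
\[
|F(x)|=(1+x^{-2})^{k/2}\ge|x|^{-3}(1+x^2)^{3/2}\exp(ck^{1/10}).
\]
Since $d\le|x|$, this gives $C_2d(1+d)/|F|\le x^4/k^3\le1$, and so $\ell^+\le wx^4/k^3$. For $|x|>b$, \eqref{eq:lplus} gives $\ell^+\le\log k+w/k+Cm\log|x|$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:centre}
A^2\int\frac{\ell^+}{x^4}\le CmA^2b^{-3}\log k=Cmk^{-3/20}\log k.
\end{equation}

The constants in \eqref{eq:peaks} and \eqref{eq:centre} do not depend on $\gamma$. We fix $\gamma$ small and then take $k$ large, so that $\int T^-\ell^+\le m/2$. The left side of \eqref{eq:trough} is then at least $m$.

It remains to compare this with the degree. We have $|h(i)|\ge(2^k/e)^m\ge2|(g-h)(i)|$, so $|\log|\rho(i)||\le m+1$. Further,
\[
\ell=\log|\rho(i)|+\sum_\alpha\pm\ell_\alpha,\qquad\ell_\alpha(x)=\log\frac{|x-\alpha|}{|i-\alpha|},
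\]
where $\alpha$ runs over at most $2\deg\rho$ zeros and poles, all with $\im\alpha\le0$. Each $\ell_\alpha$ is at most $\log(2+|x|)$, and $\int\ell_\alpha P_Y=\ell_\alpha(iY)\ge0$. Hence $\int|\ell_\alpha|P_Y\le C\log Y$. Since $x^{-2}\le2\pi P_Y(x)/Y$ for $|x|>Y$, we obtain
\[
m\le C\,(m+\deg\rho\cdot\log Y)/Y.
\]
Thus $\deg g\ge\deg\rho-6km\ge m(cY/\log Y-6k)$, which exceeds $\exp(\gamma\sqrt k/4)$ for large $k$.
\end{proof}

We can now return to stationary processes.

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $n\ge C\log K$. There is a real invertible moving average process whose transfer function $f$ satisfies
\[
W_N(f)>KR_n(f)\quad\text{for all }N\le\exp\big(c\sqrt{n/\log K}\big).
\]
\end{theorem}
\begin{proof}
Take $m=\lceil\log K\rceil+1$, $k=\lfloor n/(6m)\rfloor$ and $N=\lfloor\exp(\gamma\sqrt k/4)\rfloor-2$. For $\eta>0$ let $h_\eta(z)=h(z+i\eta)$ and $f_\eta=U^{-1}h_\eta$, with $\zeta=\mu=1$ in \eqref{eq:U}. Then $f_\eta\in\mathcal Z$, and its coefficients are real because $h(-\bar z)=\overline{h(z)}$. Upward translation does not increase the norm in $H^2(\Cp)$, so Lemma \ref{lem:easy} gives $R_n(f_\eta)\le C_1^m\sqrt k$.

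Suppose that $W_N(f_\eta)\le KC_1^m\sqrt k$ for every $\eta$. Since $K<3^m$, there are rational $g_\eta\in H^2(\Cp)$ of degree at most $N+1$, without zeros in $\Cp$, such that $\|g_\eta-h_\eta\|\le(3C_1)^m\sqrt k$. Along a sequence $\eta\to0$ the differences converge weakly. So $g_\eta$ converges locally uniformly to a function $g$ with $g-h\in H^2(\Cp)$ and $\|g-h\|\le(3C_1)^m\sqrt k$.

The limit $g$ is rational of degree at most $N+1$. It is not identically zero, because $h\notin H^2(\Cp)$, and so by Hurwitz's theorem it has no zeros in $\Cp$. This contradicts Lemma \ref{lem:hard}. Hence $W_N(f_\eta)>KR_n(f_\eta)$ for some $\eta$, and we take for $f$ a sufficiently close real invertible polynomial.
\end{proof}

\section{Approximating a Delay}

For the upper bound, we must approximate $e^{iz}$ near $k$ arbitrary real points by a zero-free rational function. The degree must not depend on how far apart the points are.

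The derivative of $\sum_y\nu_y/(y-z)$ is $\sum_y\nu_y/(y-z)^2$. We first show that it can be made close to $1$ at all $k$ points, using positive weights and poles that are not too far from the points. This is the converse of the obstruction in Lemma \ref{lem:hard}, and it is where the square root in the upper bound arises.

\begin{lemma}\label{lem:spread}
Let $\Xi\subset\mathbb R$ be nonempty with at most $k$ points, and let $0<\tau\le1/2$. There are at most $k$ real points $y$ with $1\le d(y)\le D$, and weights $\nu_y>0$, such that
\[
\Big|\sum_y\frac{\nu_y}{(y-\xi)^2}-1\Big|<\tau\qquad(\xi\in\Xi),
\]
where $\log D\le C\sqrt{k\log(1/\tau)}+C\log(k/\tau)$.
\end{lemma}
\begin{proof}
Let $D=C_32^Jk/\tau$, where $J$ is a positive integer and $C_3$ is a large absolute constant. Consider the convex cone generated by the vectors $((y-\xi)^{-2})_{\xi\in\Xi}$ with $1\le d(y)\le D$. If it meets the open cube of half-width $\tau$ about $(1,\dots,1)$, we are done by Carath\'eodory's theorem.

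Otherwise, separation gives a real signed measure $\lambda$ on $\Xi$, of total variation $1$ and total mass at least $\tau$, with
\begin{equation}\label{eq:dual}
\int\frac{d\lambda(\xi)}{(y-\xi)^2}\le0\quad\text{when }1\le d(y)\le D.
\end{equation}
Put $\lambda_t=P_t*\lambda$ and $a_l=\|\lambda_{2^l}\|_1$ for $l\in\mathbb Z$. The sequence $a_l$ is nonincreasing and lies in $[\tau,1]$. We will show that \eqref{eq:dual} forces it to decay. Fix $0\le l<J$ and let $t=2^l$.

We start with the geometry. Let $n_l$ be the number of dyadic intervals of length $2^l$ that meet $\Xi$, and let $j_l=n_l-n_{l+3}+1$. Then $1\le j_l\le k$ and
\begin{equation}\label{eq:count}
\sum_{l=0}^{J-1}j_l\le J+3k.
\end{equation}
Fewer than $j_l$ dyadic intervals of length $8t$ have two or more of their eighths meeting $\Xi$. In each of the others, $d\ge t$ on a set of length at least $3t$. So within distance $16j_lt$ of any $x$, we have $d\ge t$ on a set of length at least $3j_lt$. Hence
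\begin{equation}\label{eq:gap}
\int_{d(y)\ge t}P_{t/2}(y-x)\,dy\ge c/j_l\qquad(x\in\mathbb R).
\end{equation}

Next we measure cancellation. For $i\ge1$ let $t_i=2^{-i}t$ and $e_i=P_{t-t_i}*|\lambda_{t_i}|-|\lambda_t|\ge0$. Then
\begin{equation}\label{eq:cancel}
\int e_i=a_{l-i}-a_l,\qquad P_{t-t_i}*\lambda_{t_i}^\pm=\lambda_t^\pm+\tfrac12e_i.
\end{equation}

Fix a smooth, even, positive function $\kappa$ with $\kappa(x)=x^{-2}$ for $|x|\ge1$, and let $\kappa_t(x)=\kappa(x/t)/t$. The kernels $\kappa_t$, $P_t$ and $P_{t-t_i}$ are pointwise comparable, and
\begin{equation}\label{eq:kernel}
|\kappa_t-\kappa_t*P_{t_i}|\le C2^{-i}P_t.
\end{equation}
To see this, take $t=1$ and integrate $\kappa(x+v)+\kappa(x-v)-2\kappa(x)$ against $P_{t_i}(v)\le t_i/v^2$. For $|v|\le1$ use $|\kappa''|\le CP_1$, and for $|v|>1$ use $P_1*P_1\le2P_1$.

Since $P_{t_i}*\lambda_{t_i}=\lambda_{t_{i-1}}$, for any $p\ge1$ we have
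\[
\kappa_t*\lambda=\kappa_t*\lambda_{t_p}+\sum_{i>p}(\kappa_t-\kappa_t*P_{t_i})*\lambda_{t_i}.
\]
By \eqref{eq:dual}, the left side is at most $0$ on $\Omega=\{t\le d\le D\}$. At a point of $\Omega$ where $\lambda_t>0$, \eqref{eq:cancel} and \eqref{eq:kernel} therefore give
\[
0\ge c\lambda_t-Ce_p-C\sum_{i>p}2^{-i}(\lambda_t+e_i),
\]
with constants independent of $p$. Taking for $p$ a large absolute constant, we find that on all of $\Omega$,
\[
P_{t/2}*\lambda_{t/2}^+=\lambda_t^++\tfrac12e_1\le C\sum_{i\ge1}2^{-i}e_i.
\]

We integrate this over $\Omega$. Since $\lambda$ has positive mass, $\|\lambda_{t/2}^+\|_1\ge a_l/2$. So by \eqref{eq:gap} the left side has integral at least $ca_l/j_l$ over $\{d\ge t\}$. It is bounded by $P_t*|\lambda|$, so its integral over $\{d>D\}$ is at most $t/D\le a_l/(C_3j_l)$. With $b_l=\sum_{i\ge1}2^{-i}a_{l-i}$, we conclude that $a_l\le Cj_l(b_l-a_l)$, and hence $b_l\le Cj_l(b_l-a_l)$.

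Now $b_{l+1}=(a_l+b_l)/2$, so $b_{l+1}\le(1-c/j_l)b_l$. By \eqref{eq:count} and the Cauchy-Schwarz inequality,
\[
\tau\le b_J\le\exp\big(-cJ^2/(J+3k)\big).
\]
This is false for $J=\lceil C\sqrt{k\log(1/\tau)}+C\log(1/\tau)\rceil$.
\end{proof}

To obtain high order contact at the points of $\Xi$, we use
\[
\omega_M(z)=\prod_{\xi\in\Xi}\Big(\frac{z-\xi}{z-\xi+iM}\Big)^k.
\]
On the real line $|\omega_M|\le\min(1,d/M)^k$. For complex $z$ with $d(z)\ge k^2M$, we have $|1/\omega_M(z)|\le e$.

\begin{lemma}\label{lem:delay}
Let $\Xi\subset\mathbb R$ be nonempty with at most $k$ points, and let $M\ge\max(k,C)$. There is a rational function $s$ with $0<|s|\le1+1/M$ in $\Cp$ such that, for real $x$,
\[
|s(x)-e^{ix}|\le\frac1M\Big(\frac{d(x)}M\Big)^k\quad\text{when }d(x)\le M,
\]
and $\log\deg s\le C\sqrt{k\log M}+C\log M$.
\end{lemma}
\begin{proof}
Put $Q=M^3$ and $\mathcal N=\{z\in\mathbb C:d(z)\le3Q\}$. Apply Lemma \ref{lem:spread} to $Q^{-20}\Xi$ with $\tau=Q^{-10}$, and scale back. We get
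\[
G_0(z)=\sum_y\frac{\nu_y}{y-z},\qquad Q^{20}\le d(y)\le Q^{20}D,
\]
with $|G_0'-1|<Q^{-10}$ on $\Xi$. Since the weights are positive, $G_0'=1+O(Q^{-10})$ wherever $d(z)\le2Q^8$. Also $\nu_y\le2d(y)^2$, so $|G_0|\le4kQ^{20}D$ on $\mathcal N$.

We now correct the phases. Split $\Xi$ into clusters at the gaps longer than $Q^7$. Each cluster $\Gamma$ has diameter at most $Q^8$. So there is $\theta_\Gamma\in[0,2\pi)$ such that $G_0(z)-z+\theta_\Gamma$ is within $O(Q^{-2})$ of $2\pi\mathbb Z$ whenever $z$ is within $3Q$ of $\Gamma$. Define
\[
V_\Gamma(z)=\sum_{\xi\in\Gamma}\frac{Q^3}{\xi-z-4iQ},\quad G=G_0+\sum_\Gamma\frac{\theta_\Gamma V_\Gamma}{1+V_\Gamma}.
\]
Every term of $V_\Gamma$ has positive imaginary part when $\im z>-4Q$. Hence $G$ is analytic with $\im G\ge0$ in $\Cp$, and $\deg G\le2k$. Within $3Q$ of $\Gamma$ we have $\im V_\Gamma\ge Q^2/49$, while the other $|V_{\Gamma'}|$ sum to at most $2kQ^{-4}$. Thus $e^{iG}=e^{iz}(1+O(Q^{-2}))$ on $\mathcal N$.

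Let $\Lambda=\lceil Q(1+\max_{\mathcal N}|G|)^2\rceil$ and
\[
s_0=(1-iG/\Lambda)^{-\Lambda}.
\]
Then $0<|s_0|\le1$ in $\Cp$. On $\mathcal N$ we have $\log s_0=iG+O(1/Q)$, so $v=e^{iz}/s_0-1$ is analytic and $O(1/Q)$ there.

Finally we interpolate $v$ by Hermite's formula:
\[
\varphi(z)=\frac1{2\pi i}\oint\Big(1-\frac{\omega_M(z)}{\omega_M(w)}\Big)\frac{v(w)}{w-z}\,dw.
\]
This is a rational function of degree at most $k^2$, bounded in $\Cp$. The integrand is analytic in $w$ on $\mathcal N\setminus\Xi$, so the contour may be the boundary of either $\{d<Q\}$ or $\{d<3Q\}$. Both have length at most $6\pi kQ$, and $|1/\omega_M|\le e$ on both. Any real $x$ is at distance at least $Q$ from one of them. Hence $|\varphi|\le Ck/Q\le1/M$ on the real line, and so in $\Cp$.

If $d(x)\le M$, Cauchy's formula on the outer contour gives
\[
v(x)-\varphi(x)=\frac{\omega_M(x)}{2\pi i}\oint\frac{v(w)\,dw}{\omega_M(w)(w-x)},
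\]
which is at most $|\omega_M(x)|/M$ in modulus. Take $s=s_0(1+\varphi)$. Then $s-e^{ix}=s_0(\varphi-v)$ and $\deg s\le2k\Lambda+k^2$, which gives all the claims.
\end{proof}

\section{An Upper Bound}

The true transfer function may be very irregular. We therefore replace it by the zero-free function nearest to its rational approximant, which has a simple form.

\begin{lemma}\label{lem:nearest}
Each $r\in\mathcal R_n$ has a nearest point $f$ in $\mathcal Z$ which is either $0$ or of the form $aS$. Here $a\in\mathcal R_n$ is outer, $S$ is a product of at most $2n+2$ factors \eqref{eq:atom}, and $f-r\perp SH^2$.
\end{lemma}
\begin{proof}
A nearest point $f$ exists because $\mathcal Z$ is weakly closed. Suppose $f\ne0$, and write $f=aS$ with $a$ outer and $S$ singular inner. For $\phi\in H^\infty$ and $t\in\mathbb C$ we have $fe^{t\phi}\in\mathcal Z$. Differentiating at $t=0$ gives $f-r\perp f\phi$. By Beurling's theorem, $f-r\perp SH^2$.

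Write $r=p/q$, and consider the Blaschke product $B(z)=z^{n+1}\overline{q(1/\bar z)}/q(z)$. The orthogonal complement of $BH^2$ is $\{p_1/q:\deg p_1\le n\}$. For $\phi\in H^2$,
\[
\langle a,B\phi\rangle=\langle f,SB\phi\rangle=\langle r,SB\phi\rangle=0,
\]
so $a\in\mathcal R_n$.

The function $-\log S$ is the Herglotz integral of a positive measure. Its values at the $n+1$ zeros of $B$, with derivatives at multiple zeros, are given by the integrals of $2n+2$ continuous real functions. These include the total mass, since $B(0)=0$. By Carath\'eodory's theorem, a positive measure with at most $2n+2$ atoms has the same integrals.

Let $\tilde S$ be the inner function of that measure. Then $a\tilde S-aS$ lies in $BH^2$ and is orthogonal to $r$, while $\|a\tilde S\|=\|aS\|$. So $a\tilde S$ is also a nearest point, and the first paragraph applies to it.
\end{proof}

We will replace each factor of $S$ using Lemma \ref{lem:delay}. The resulting error is weighted by $a$, whose norm may be arbitrarily large compared with $\|f-r\|$. The next lemma shows that $a$ can be large only near a few points.

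\begin{lemma}\label{lem:size}
Let $a,r\in H^2(\Cp)$ be nonzero rational functions with at most $k$ finite zeros and poles in all, counted with multiplicity. Let $\Xi$ be the set of real parts of these points. Let $S$ be inner with $|S(z)|\le e^{-\im z}$. Suppose $u=aS-r$ is orthogonal to $SH^2(\Cp)$. Put $\Delta=\|u\|$ and $B=300k^2$. Then for real $x$,
\begin{align}
|a(x)|&\le12\Delta\max(1,B/d(x))^k,\label{eq:near}\\
|a(x)|&\le Ck^5\Delta\,d(x)^{-3/4}\quad\text{if }d(x)\ge2k^2B.\label{eq:far}
\end{align}
\end{lemma}
\begin{proof}
Suppose $d(x)\ge100k$. The logarithmic derivatives of $a$ and $r$ are at most $k/d(\re z)$ in modulus. So on the disc $|z-x|\le d(x)/(20k)$, both $|a|$ and $|r|$ stay within a factor $1.1$ of their values at $x$.

At some point of $[x,x+1]$ we have $|S|=1$ and $|u|\le\Delta$. This gives $|a(x)|\le2|r(x)|+2\Delta$. At $x+3i$ we have $|S|\le e^{-3}$ and $|u|\le\Delta$. This gives $|r(x)|\le|a(x)|/4+2\Delta$. Hence
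\begin{equation}\label{eq:flat}
|a(x)|\le12\Delta,\quad|r(x)|\le5\Delta\quad\text{if }d(x)\ge100k.
\end{equation}

If $d(x)<100k$, choose $x'$ with $d(x')\ge100k$ and $|x-x'|\le200k^2$. Each zero or pole contributes a factor of at most $1+200k^2/d(x)\le B/d(x)$ to $|a(x)/a(x')|$. This proves \eqref{eq:near}. It follows that $|a\omega_B|\le12\Delta$ on the real line, and so in $\Cp$. Thus
\begin{equation}\label{eq:arcs}
|a(w)|\le12e\Delta\quad\text{if }w\in\Cp,\ d(w)\ge k^2B.
\end{equation}

Now let $d_0=d(x_0)\ge2k^2B$, $y=d_0/(20k)$ and $z=x_0+iy$. Let $E=\{x\in\mathbb R:d(x)<k^2B\}$. By orthogonality,
\begin{align*}
2\pi i\,a(z)&=\int_{\mathbb R}\frac{r\bar S\,dx}{x-z}\\
&=\int_E\frac{a\,dx}{x-z}-\int_E\frac{u\bar S\,dx}{x-z}+\int_{\mathbb R\setminus E}\frac{r\bar S\,dx}{x-z}.
\end{align*}

In the first integral of the last line, we deform $E$ to the arcs in $\Cp$ on which $d=k^2B$. These have length at most $\pi k^3B$ and lie at distance at least $d_0/2$ from $z$. By \eqref{eq:arcs}, this integral is at most $Ck^5\Delta/d_0$. The second obeys the same bound by the Cauchy-Schwarz inequality.

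For the third, $S$ has the primitive $-i\int_0^\infty S(x+it)\,dt$, which is bounded by $1$. We integrate by parts on each component of $\mathbb R\setminus E$, using \eqref{eq:flat} and $|r'|\le k|r|/d$. The result is at most
\[
\frac{Ck\Delta}{d_0}+C\Delta\int_{\mathbb R\setminus E}\Big(\frac{k}{d(x)|x-z|}+\frac1{|x-z|^2}\Big)dx.
\]
By H\"older's inequality with exponents $4/3$ and $4$, the integral here is at most $Ck^2y^{-3/4}$. Since $|a(x_0)|\le1.1|a(z)|$, we get \eqref{eq:far}.
\end{proof}

Putting these together gives the valid form of the Box-Jenkins argument.

\begin{theorem}\label{thm:upper}
Let $h$ be the transfer function of any purely linearly non-deterministic stationary process. For $n\ge2$ and $0<\delta\le1$,
\[
W_N(h)\le(2+\delta)R_n(h)
\]
whenever $\log N\ge C\sqrt{n\log(n/\delta)}+C\log(n/\delta)$.
\end{theorem}
\begin{proof}
Let $r\in\mathcal R_n$ and take $f$ from Lemma \ref{lem:nearest}. Since $h\in\mathcal Z$, we have $\Delta=\|f-r\|\le\|h-r\|$, and so $\|h-f\|\le2\|h-r\|$. It suffices to show that $W_N(f)\le\delta\Delta$. This is clear if $f=0$ or if $S$ is constant. Otherwise let $f=a\prod_jS_j$, with each $S_j$ of the form \eqref{eq:atom}. Put $k=4n+4$ and $M=(C_4k^7/\delta)^4$, where $C_4$ is a large absolute constant.

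Fix $j$ and apply the map \eqref{eq:U} that turns $S_j$ into $e^{iz}$. Lemma \ref{lem:size} applies to $Ua$ and $Ur$. Take $s$ from Lemma \ref{lem:delay} for the resulting set $\Xi$. The set $\{d\le M\}$ has length at most $2kM$, and on it \eqref{eq:near} gives $|Ua|\,|s-e^{ix}|\le12\Delta/M$. Off this set we use \eqref{eq:far} and $|s-e^{ix}|\le3$. Together these give
\[
\|(Ua)(s-e^{ix})\|^2\le Ck^{11}M^{-1/2}\Delta^2.
\]
Returning to the disc, we obtain a rational $s_j$ with $0<|s_j|\le1+1/M$ and $\|a(s_j-S_j)\|\le Ck^6M^{-1/4}\Delta$.

The function $g=a\prod_js_j$ is rational, bounded and zero-free in the open disc. Replacing the factors one at a time,
\[
\|g-f\|\le k(1+1/M)^k\,Ck^6M^{-1/4}\Delta\le\delta\Delta.
\]
Finally $\deg g\le n+k\max_j\deg s_j\le N$ by Lemma \ref{lem:delay}.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together prove \eqref{eq:main}.

\begin{remark*}
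If $h$ has real coefficients, the model can be taken real. Replace the Taylor coefficients of $r$ by their real parts, which at most doubles $n$, and minimize over the real members of $\mathcal Z$. Real variations $\phi$ still give $f-r\perp SH^2$, because they span $H^\infty$ over $\mathbb C$. Average the atomic measure with its reflection, so that the factors $S_j$ come in conjugate pairs, and choose conjugate $s_j$ for each pair.
\end{remark*}

\section{A Fixed Process}

The process in Theorem \ref{thm:lower} depends on $n$. We now show that a single process can exhibit the gap at infinitely many orders.

\begin{theorem}\label{thm:generic}
Let $N_n$ be positive integers with $\log N_n=o(\sqrt n)$. There is a dense $G_\delta$ subset of $\mathcal Z$, consisting of outer functions, whose members $h$ have the following property: for every $K$, we have $W_{N_n}(h)>KR_n(h)$ for infinitely many $n$.
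\end{theorem}
\begin{proof}
A function $h$ is outer exactly when $\inf_p\|ph-1\|=0$ over polynomials $p$. So the outer functions form a dense $G_\delta$ in the complete space $\mathcal Z$. For integers $K\ge2$ and $n_0$, the set where $W_{N_n}>KR_n$ for some $n\ge n_0$ is open. By Baire's theorem, it suffices to show that its closure contains each invertible polynomial $h_0$.

Let $b=\deg h_0$, and let $\Lambda=\max|h_0|/\min|h_0|$ on the circle. For large $n$, Theorem \ref{thm:lower} gives an invertible polynomial $f$ with $W_{N_n+b+2}(f)>K\Lambda R_{n-b-2}(f)$. For $0<\eta<\sigma<1$, put
\[
f_1=f\,\frac{1+\sigma-z}{1+\eta-z}=f+\frac{(\sigma-\eta)f(1+\eta)}{1+\eta-z}+O(\sigma),
\]
where the last term is bounded in norm uniformly in $\eta$. The multiplier belongs to $\mathcal I_1$ and has modulus at least $1$ on the circle. So $W_j(f_1)\ge W_{j+1}(f)$ and $R_{j+1}(f_1)\le R_j(f)+O(\sigma)$ for all $j$. We fix $\sigma$ so small that $W_{N_n+b+1}(f_1)>K\Lambda R_{n-b-1}(f_1)$ for all $\eta$.

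With $\alpha=1/(1+\eta)$, consider the unitary map
\[
(Vg)(z)=\frac{\sqrt{1-\alpha^2}}{1+\alpha z}\,g\Big(\frac{z+\alpha}{1+\alpha z}\Big).
\]
Both $V$ and $V^{-1}$ take $\mathcal R_j$ into $\mathcal R_{j+1}$ and $\mathcal I_j$ into $\mathcal I_{j+1}$. Also $V$ takes $1/(1+\eta-z)$ to a constant, which tends to infinity as $\eta\to0$. Since $f(1)\ne0$, a suitable multiple $f_2$ of $Vf_1$ tends to $1$ in $H^2$, while $W_{N_n+b}(f_2)>K\Lambda R_{n-b}(f_2)$. Therefore $h_0f_2\to h_0$, and
\begin{align*}
W_{N_n}(h_0f_2)&\ge\min|h_0|\;W_{N_n+b}(f_2)\\
&>K\max|h_0|\;R_{n-b}(f_2)\ge KR_n(h_0f_2).\qedhere
\end{align*}
\end{proof}

\section{Conclusion}

We have measured the cost of requiring an ARMA model to share the innovations of the true process. In the $L^2$ norm of \cite{GBR}, matching a rational approximation of order $n$ within any fixed factor $K>2$ takes order $\exp(n^{1/2+o(1)})$ in the worst case. The Box-Jenkins argument thus gives an invertible model of bounded order, but not a parsimonious one.

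Two questions remain open. Our exponents differ by a factor $\sqrt{\log n}$, and we have no upper bound on $N(n,K)$ for $K\le2$. We also note that our examples have sharp spectral peaks and deep troughs, and that our theorems concern the distance between the model and the process. The error of the model's forecasting filter, when it is applied to observed data, is a different quantity.

\end{document}
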